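# Fractional SimHash: Exact Hashing for Angular Attention at Non-Integer Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

RACE Attention weights a key by $(1-\theta/\pi)^\gamma$, where $\theta$ is its angle to the query. It runs in linear time because $\gamma$ concatenated SimHash bits collide with exactly this probability, a construction that requires an integer $\gamma$. We ask which *real* powers of the angular similarity are collision probabilities. For $1<\gamma<3/2$ no such hash exists, even on a circle, although the kernel passes the classical tests for hashability. On the circle, the hashable exponents are exactly $\{1\}\cup[3/2,\infty)$. Our main theorem is that **every real $\gamma$ above an absolute constant is exactly hashable in every dimension**. If tokens may abstain from a hash table, the threshold drops to $\gamma=1$, which is optimal. In that model, an explicit three-valued bit gives collision probability exactly $c\,(1-\theta/\pi)^\gamma$ with $c\ge 1/18$. Normalization cancels $c$, so Angular Attention has a linear-time hashing estimator at every real sharpness $\gamma\ge1$.

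## 1 Introduction

Hashing lets an attention layer replace its sum over keys with a few bucket lookups. YOSO [17] and the RACE Attention of Joshi et al. [10] apply this idea to the kernel

$$
s(\theta)^\gamma,\qquad s(\theta)=1-\theta/\pi .
$$

The sharpness $\gamma$ plays the role that inverse temperature plays in softmax. Joshi et al. describe every constant power as amenable to RACE sketches [7]. Their construction, however, sets $\gamma$ equal to the number of hyperplanes in a table, so it covers only the integers.

*Is there a hash that behaves exactly like a fractional number of hyperplanes?*

**Transformations of Hashable Similarities:** SimHash [4] realizes $s$. Concatenating a random number of its bits realizes any probability generating function of $s$. Chierichetti and Kumar [5] proved that, up to scaling, such functions are the only transformations that preserve hashability for every similarity. Hence no generic reduction produces a non-integer power. Other exact collision laws on the sphere come from applying SimHash after a feature map [2], or from mosaics of random hemispheres and caps [13]. We know of no earlier construction that gives $s^\gamma$ for any non-integer $\gamma$.

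**Positive Definiteness Is Not Enough:** A collision probability is a positive semidefinite kernel, and one minus it embeds isometrically in $L_1$ [4]. For non-integer powers, the general theorem of FitzGerald and Horn [8] guarantees semidefiniteness on $N$ points when $\gamma\ge N-2$. Xu's theorem on truncated powers [16] guarantees it on $\mathbb S^{d-1}$ when $\gamma\ge\lceil d/2\rceil$. Neither produces a hash. Our constructions do, and their thresholds depend on neither $N$ nor $d$. We also find powers that pass both tests and have no hash.

**Key Idea:** We use caps $\{x:g^\top x>t\}$ with a Gaussian direction $g$ and a random threshold $t$. In the variable $u=\tan^2(\theta/2)$, choosing the law of $t$ becomes a Laplace inversion problem. Assigning each point to the first cap that covers it turns a nonnegative solution into a hash. For $s^\gamma$ itself, the solution is never nonnegative. For large $\gamma$, we prove that it becomes nonnegative after one suitably chosen hash bit is factored out.

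Our contributions are as follows.

**I. Exact fractional hashing:** There is an absolute constant $\gamma_0$ such that $s^\gamma$ is hashable in every dimension for every real $\gamma\ge\gamma_0$ (Theorem 5).

**II. A forbidden interval:** No exponent in $(1,3/2)$ is hashable in any dimension $d\ge2$. For $d=2$ we classify all exponents (Theorem 4).

**III. A sharp threshold with abstention:** A positive multiple of $s^\gamma$ is realized by a hash that may abstain if and only if $\gamma\ge1$ (Theorem 2).

**IV. Attention at real sharpness:** That hash gives a linear-time estimator of causal and non-causal Angular Attention whose numerator and denominator are unbiased up to a common constant (Corollary 3).

## 2 Background

### 2.1 Hashes and Partial Hashes

Throughout, $d\ge2$, the points $x,y$ lie on $\mathbb S^{d-1}$, and $\theta\in[0,\pi]$ is their angle. A *hash* is a family of jointly distributed random labels $h(x)$. A function $F$ is *hashable in dimension $d$* if some hash satisfies

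$$
\Pr[h(x)=h(y)]=F(\theta)\qquad\text{for all }x,y.
$$

Concatenating independent hashes multiplies their collision probabilities. SimHash, $h(x)=\operatorname{sign}(g^\top x)$ with $g\sim\mathcal N(0,I_d)$, realizes $s$.

A *partial hash* may also output $\bot$, meaning that the point enters no bucket. Its collision probability is $\Pr[h(x)=h(y)\ne\bot]$. This is an expected Gram matrix of bucket indicators, so it is positive semidefinite.

### 2.2 Gaussian Caps

Gaussian caps are a standard tool in similarity search [1, 6]. We need their exact intersection probability.

**Lemma 1 (Plackett's identity [11]).** *For $t\ge0$,*

$$
c_t(\theta):=\Pr[g^\top x>t,\ g^\top y>t]=\frac1{2\pi}\int_\theta^\pi\exp\Big(-\frac{t^2}{2\cos^2(\varphi/2)}\Big)\,d\varphi .
$$

Indeed, the derivative of this probability in the correlation $\cos\theta$ is the bivariate normal density at $(t,t)$, and the probability vanishes at $\theta=\pi$.

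A function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. By Bernstein's theorem, these functions are exactly the Laplace transforms of nonnegative measures on $[0,\infty)$. If $f>0$ and $-(\log f)'$ is completely monotone, then so is $f$, by induction using Leibniz's rule.

## 3 Introducing Fractional SimHash

### 3.1 A Bit Worth $1+b$ Hyperplanes

For $\gamma\ge1$, write $P=\lfloor\gamma\rfloor$, $b=\gamma-P$ and $a=1+b$. Define

$$
M=6^b+4^b-2^b,\qquad Z=6^a-4^a-2^{a-1},
$$

$$
q_k=\Big|\binom ak\Big|\big(2^{a-k}+(-1)^k4^{a-k}-6^{a-k}\big)\qquad(k\ge2),
$$

$$
\rho(v)=\frac{\coth(\pi v/2)}{M}\operatorname{Im}\big[(iv)^b-(2+iv)^b-(4+iv)^b+(6+iv)^b\big]\qquad(v>0).
$$

Complex powers are principal. For $0<b<1$, Appendix A shows that $\rho$ is a probability density and that the branch probabilities below are nonnegative and sum to one.

> **Algorithm 1: Fractional SimHash**
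>
> **Input:** dimension $d$ and real sharpness $\gamma\ge1$.
> **Output:** a partial hash $h$ with $R=2^P$ buckets.
>
> 1. If $b=0$, let $\chi$ be a SimHash bit. Otherwise choose one of the following branches.
>    - *Threshold branch, with probability $aM/Z$.* Independently draw $v\sim\rho$, $\xi\sim\mathrm{Exp}(1)$ and $g\sim\mathcal N(0,I_d)$. Set $T=\sqrt{2\xi}\,\sinh(\pi v/2)$. Let $\chi(x)=\operatorname{sign}(g^\top x)$ if $|g^\top x|>T$, and $\chi(x)=\bot$ otherwise.
>    - *Unanimity branch of order $k\ge2$, with probability $2^{k-1}q_k/Z$.* Draw $k$ independent SimHash bits. Let $\chi(x)$ be their common value if they agree at $x$, and $\bot$ otherwise.
> 2. Draw $P-1$ further independent SimHash bits $h_1,\dots,h_{P-1}$.
> 3. Set $h(x)=\bot$ if $\chi(x)=\bot$. Otherwise set $h(x)=(\chi(x),h_1(x),\dots,h_{P-1}(x))$.

**Theorem 2.** *For every real $\gamma\ge1$, Algorithm 1 satisfies*

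$$
\Pr[h(x)=h(y)\ne\bot]=\frac{s(\theta)^\gamma}{Z},\qquad 1\le Z\le18 .
$$

*It uses at most $P+2$ Gaussian projections in expectation. For $0<\gamma<1$, no positive multiple of $s^\gamma$ is the collision probability of a partial hash.*

At integer $\gamma$ we have $Z=1$, and the algorithm is ordinary concatenated SimHash.

### 3.2 The Attention Algorithm

Let the queries $Q_i$ and keys $K_j$ be unit vectors, and put $S_{ij}=s(\theta(Q_i,K_j))^\gamma$. Let $J_i=\{1,\dots,N\}$, or $J_i=\{1,\dots,i\}$ in the causal case. The target output and the mean kernel value are

$$
O_i=\frac{\sum_{j\in J_i}S_{ij}V_j}{\sum_{j\in J_i}S_{ij}},\qquad \mu_i=\frac1{|J_i|}\sum_{j\in J_i}S_{ij}.
$$

Draw $L$ independent hashes from Algorithm 1. As in RACE, each bucket stores a count of keys and a sum of values. A key or query skips any table in which it receives $\bot$.

To compute $\widehat O_i$, add the value sums in the buckets of $Q_i$ and divide by their total count. Return zero if that count is zero. In the causal case, insert token $i$ just before answering query $i$.

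**Corollary 3.** *For every real $\gamma\ge1$, if $\|V_j\|_2\le B$ for all $j$ and $\mu_i>0$, then*

$$
\mathbb E\|\widehat O_i-O_i\|_2^2\le\frac{16ZB^2}{L\mu_i}.
$$

Thus the bound is at most $18$ times what the same argument gives for a hash that never abstains. The estimator uses hard assignments, and we do not study differentiable relaxations of it.

**Computational Complexity:** Counting each scalar random draw as one operation, hashing and aggregation take expected time $O(NL\gamma d)$. The buckets take $O(LRd)$ space and initialization time.

### 3.3 Theoretical Analysis of Hashing Without Abstention

We now require every point to enter a bucket. This creates a gap above SimHash.

**Theorem 4.** *If $0<\gamma<1$ or $1<\gamma<3/2$, then $s^\gamma$ is not hashable in any dimension $d\ge2$. In dimension $d=2$, it is hashable for every other $\gamma>0$.*

A hash for $s^\gamma$ changes its label about $2\gamma$ times around a finely sampled great circle. Antipodal points must be separated, so two changes suffice only if the circle is cut into exact halves. For $\gamma>1$, nearly antipodal points collide too rarely to permit this. Three changes are therefore needed.

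Soft assignments do not avoid the obstruction. If random probability vectors $\phi(x)$ satisfy $\mathbb E\,\phi(x)^\top\phi(y)=s^\gamma$, then taking $x=y$ forces each $\phi(x)$ to be one-hot almost surely.

The classical tests do not detect the gap. For $1<\gamma<2$, Theorem 2 shows that $s^\gamma$ is positive semidefinite. By the symmetry between the two signs of $\chi$, it also gives the $L_1$ embedding

$$
1-s^\gamma=Z\,\mathbb E\big|\mathbf 1\{\chi(x)=1\}-\mathbf 1\{\chi(y)=1\}\big| .
$$

Our main result shows that all obstructions, in all dimensions, are confined to a bounded range of exponents.

**Theorem 5.** *There is an absolute constant $\gamma_0$ such that, for every real $\gamma\ge\gamma_0$ and every $d\ge2$, some hash on $\mathbb S^{d-1}$ satisfies*

$$
\Pr[h(x)=h(y)]=(1-\theta/\pi)^\gamma\qquad\text{for all }x,y.
$$

The hash has two independent components. One is a single SimHash bit in a feature space. The other is a MinHash [3] over Gaussian caps, with a threshold law that depends only on $\gamma$. All proofs appear in the appendix.

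**Remark (What remains open):** We do not compute $\gamma_0$. For $d\ge3$, exact hashability at non-integer $\gamma\in[3/2,\gamma_0)$ is left undecided. Theorem 5 is an existence result and does not bound the evaluation time or the number of buckets. The efficient construction is that of Theorem 2.

## 4 Conclusion

The sharpness of hashed Angular Attention need not be an integer. With abstention, every real $\gamma\ge1$ is available at constant overhead, and no smaller positive exponent is. Without abstention, SimHash is isolated by the forbidden interval $(1,3/2)$, while every sufficiently large real power is exactly hashable in all dimensions. A natural next question is whether one can take $\gamma_0=2$.

# Appendix

## A Proofs of Theorem 2 and Corollary 3

### A.1 Setup

We use the following form of Cauchy's formula here and in Appendix C. Let $\Phi$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and vanishing at infinity. Suppose it extends continuously to each side of the cut, except at finitely many points $w_0$ where it is $o(1/|w-w_0|)$. A keyhole contour gives

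$$
\Phi(w)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\Phi(-t+i0)}{t+w}\,dt,\qquad w>0. \tag{1}
$$

In both applications the integrand has one sign, so the integral converges absolutely.

For $0<b<1$, define

$$
f(s)=s^b+(2-s)^b-(4+s)^b-(6-s)^b+M .
$$

### A.2 The two branches

We first identify the part of $s^a$ supplied by the threshold branch.

**Lemma 6.** *The function $\rho$ is a probability density. Conditional on the threshold branch, $\chi$ has collision probability $M^{-1}\int_0^s f$.*

*Proof.* The function $f$ is continuous on the strip $0\le\operatorname{Re}s\le2$ and holomorphic inside it. It satisfies $f(2-s)=f(s)$ and $f(0)=0$, and $f(s)=M+O(|s|^{b-1})$ at infinity.

The map $w=\sin^2(\pi s/2)$ sends the open strip onto $\mathbb C\setminus(-\infty,0]$, identifying only $s$ with $2-s$. Hence $f(s)=\tilde f(w)$ for a bounded holomorphic $\tilde f$, which tends to $0$ at $0$ and to $M$ at infinity. Its boundary value at $-\sinh^2(\pi v/2)+i0$ is $f(iv)$.

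Fix $v>0$ and put $I(t)=\operatorname{Im}(t+iv)^b$ for $t\ge0$. The argument of $(t+iv)^{b-2}$ lies in $(-\pi,0)$, so

$$
I''(t)=b(b-1)\operatorname{Im}(t+iv)^{b-2}>0 .
$$

By convexity, $\operatorname{Im}f(iv)=I(0)-I(2)-I(4)+I(6)>0$. Thus $\rho>0$.

Apply (1) to $\tilde f(w)/w$ and substitute $t=\sinh^2(\pi v/2)$. This gives

$$
\tilde f(w)=M\int_0^\infty\frac{w}{w+\sinh^2(\pi v/2)}\,\rho(v)\,dv .
$$

Letting $w\to\infty$ shows that $\int\rho=1$. Averaging over $\xi$ shows that the right side equals $M\,\mathbb E e^{-T^2/(2w)}$.

The collision probability in this branch is $2\,\mathbb E c_T(\theta)$. Since $\cos^2(\theta/2)=w$, Lemma 1 shows that it vanishes at $s=0$ and that its derivative in $s$ is $\mathbb E e^{-T^2/(2w)}=f(s)/M$. ∎

The remainder is a nonnegative combination of integer powers.

**Lemma 7.** *All $q_k$ are nonnegative, and*

$$
s^a=a\int_0^s f+\sum_{k\ge2}q_ks^k\quad(0\le s\le1),\qquad aM+\sum_{k\ge2}2^{k-1}q_k=Z .
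$$

*Proof.* Nonnegativity is immediate for even $k$. For odd $k\ge3$ we have $k-a\ge1$, so $1-2^{a-k}-3^{a-k}\ge1/6$, which gives $q_k\ge0$.

Let $U(s)=(4+s)^a-(6-s)^a+(2-s)^a$. Then $U'(0)=aM$, and integration gives

$$
s^a-a\int_0^s f=U(s)-U(0)-aMs .
$$

Since $(-1)^k\binom ak>0$ for $k\ge2$, the binomial expansion of the right side is $\sum_{k\ge2}q_ks^k$ for $|s|<2$. Letting $s\uparrow2$ gives

$$
\sum_{k\ge2}2^kq_k=U(2)-U(0)-2aM=2Z-2aM. \qquad ∎
$$

*Proof of Theorem 2.* The case $b=0$ is SimHash, so assume $b>0$. By Lemma 7, the branch probabilities form a distribution. The unanimity branch of order $k$ has collision probability $2(s/2)^k$. Therefore

$$
\Pr[\chi(x)=\chi(y)\ne\bot]=\frac aZ\int_0^s f+\frac1Z\sum_{k\ge2}q_ks^k=\frac{s^a}{Z}.
$$

The other bits multiply this by $s^{P-1}$. Moreover, $Z=2^a(3^a-2^a-\tfrac12)$ increases from $1$ to $18$ on $[1,2]$.

The same expression gives $Z\ge2^{a-1}$, so order $k$ is chosen with probability at most $2|\binom ak|$. The binomial series gives $\sum_{k\ge2}|\binom ak|=a-1$ and $\sum_{k\ge2}k|\binom ak|=a$. The expected number of projections used by $\chi$ is therefore at most

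$$
1+2\sum_{k\ge2}(k-1)\Big|\binom ak\Big|=3 .
$$

For the converse, assign coefficient $+1$ to each of $\pm e_1$ and $-1$ to each of $\pm e_2$. The quadratic form of $s^\gamma$ equals $4-8\cdot2^{-\gamma}$, which is negative for $0<\gamma<1$. ∎

### A.3 From collisions to attention

*Proof of Corollary 3.* Fix $i$. For one table, let $X_j$ indicate that $Q_i$ and $K_j$ share a bucket, and set

$$
D=\frac1{|J_i|}\sum_{j\in J_i}X_j,\qquad Y=\frac1{|J_i|}\sum_{j\in J_i}X_j(V_j-O_i).
$$

Theorem 2 gives $\mathbb ED=m:=\mu_i/Z$ and $\mathbb EY=0$. Since $0\le D\le1$ and $\|Y\|\le2BD$, we have $\operatorname{Var}D\le m$ and $\mathbb E\|Y\|^2\le4B^2m$.

Let $\bar D$ and $\bar Y$ be the averages over the $L$ tables. Whether or not $\bar D=0$,

$$
m(\widehat O_i-O_i)=\bar Y+(m-\bar D)(\widehat O_i-O_i).
$$

Because $\|\widehat O_i-O_i\|\le2B$, each term on the right has root-mean-square norm at most $2B\sqrt{m/L}$. Add the two bounds, divide by $m$, and square. ∎

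## B Proof of Theorem 4

### B.1 The forbidden interval

Theorem 2 rules out $\gamma<1$. Suppose that $h$ realizes $s^\gamma$ with $\gamma>1$. For $n\ge2$, place equally spaced points $z_i$, $i\in\mathbb Z_{2n}$, on a great circle. Define

$$
X=\#\{i:h(z_i)\ne h(z_{i+1})\},\qquad Y=\#\{i:h(z_i)=h(z_{i+n-1})\}.
$$

Almost surely, all antipodal pairs among these points are separated. Thus $X\ge2$, and every run of equal labels has at most $n$ points. If $X=2$, both runs have exactly $n$ points, so $Y\ge2$. In every case $X+Y/2\ge3$. Taking expectations gives

$$
3\le2n\big(1-(1-1/n)^\gamma\big)+n^{1-\gamma}\le2\gamma+n^{1-\gamma}.
$$

Letting $n\to\infty$ yields $\gamma\ge3/2$.

### B.2 Construction on the circle

As in random binning on a line [12], the second derivative of the kernel prescribes the bin lengths. On a circle the lengths must also add up to the circumference. The following result lets us arrange this.

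**Lemma 8 (Wang and Wang [15]).** *If a distribution on $(0,1)$ has a non-increasing density and mean $1/3$, then three random variables with that distribution can be coupled so that their sum is $1$ almost surely.*

Rescale the circle to circumference $2$. Given a random list of lengths in $[0,1]$ with sum $2$, lay down consecutive arcs of these lengths from a uniform starting point. Give the arcs distinct labels. An arc of length $l$ contains two given points at distance $r=\theta/\pi$ with probability $\frac12(l-r)_+$.

Put $n(l)=\gamma(\gamma-1)(1-l)^{\gamma-2}$. Then

$$
\int_0^1n=\gamma,\qquad\int_0^1l\,n(l)\,dl=1,\qquad\int_0^1(l-r)_+\,n(l)\,dl=(1-r)^\gamma .
$$

It therefore suffices to make the expected number of arcs with length in $dl$ equal to $2n(l)\,dl$.

**Case 1: $3/2\le\gamma<2$.** With probability $p=2\gamma-3$, use the lengths $(U,1-U,U,1-U)$ with $U$ uniform on $[0,1]$.

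The remaining intensity is $2n-4p$. It is non-decreasing, and its value at $0$ is $2(2-\gamma)(3-\gamma)>0$. Its mass is $3(1-p)$ and its first moment is $2(1-p)$. After normalization, Lemma 8 applied to $1-l$ gives three lengths with this density and sum $2$. Use them with probability $1-p$.

**Case 2: $2<\gamma<3$.** We build a list with sum $1$ and intensity $n$, and then use it twice. Set

$$
\eta=\frac{(3-\gamma)2^{\gamma-1}}{\gamma},\qquad n_2(l)=\eta\,n(\max\{l,1-l\}).
$$

The factor $\eta$ equals $1$ at $\gamma=2$ and has negative logarithmic derivative on $[2,3)$, so $\eta\le1$. The function $n_2$ is symmetric about $1/2$ and has mass $2(3-\gamma)$. With probability $3-\gamma$, use $(U,1-U)$, where $U$ has density proportional to $n_2$.

The remainder $n-n_2$ equals $n(l)-\eta n(1-l)$ on $[0,\frac12]$ and $(1-\eta)n(l)$ on $[\frac12,1]$. Since $n$ is decreasing, the remainder is nonnegative and non-increasing. Its mass is $3(\gamma-2)$ and its first moment is $\gamma-2$. Lemma 8 gives three lengths with sum $1$, which we use with probability $\gamma-2$.

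SimHash covers the integers, and appending SimHash bits covers all remaining $\gamma>3$. ∎

## C Proof of Theorem 5

### C.1 Setup and the two component hashes

Write $\tau=\tan(\theta/2)$ and $u=\tau^2$. The letters $c,C$, with or without subscripts, denote positive absolute constants. Unsubscripted constants may change between lines.

Our first lemma is a sufficient condition for hashability. It combines the first-covering-set rule of [1, 3, 13] with a spherical analogue of Gneiting's criterion for mixtures of complementary error functions [9] (see also [14]).

**Lemma 9 (MinHash over caps).** *Let $F:[0,\pi]\to[0,1]$ be continuous, and smooth on $(0,\pi)$, with $F(0)=1$ and $F(\pi)=0$. Put $H=2F/(1+F)$. If $-dH/d\theta$ is completely monotone as a function of $u$, then $F$ is hashable in every dimension.*

*Proof.* By Bernstein's theorem, $-dH/d\theta=\int e^{-\lambda u}\,m(d\lambda)$ for a nonnegative measure $m$. Let $\nu$ be the image of $2\pi e^\lambda m(d\lambda)$ under $t=\sqrt{2\lambda}$. Lemma 1 gives $-c_t'(\theta)=\frac1{2\pi}e^{-t^2(1+u)/2}$. Integrating from $\theta$ to $\pi$ yields

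$$
H(\theta)=\int c_t(\theta)\,\nu(dt).
$$

Let $A_x=\{(g,t):g^\top x>t\}$. Under the $\sigma$-finite measure $\mathcal N(0,I_d)\otimes\nu$, each $A_x$ has mass $H(0)=1$, and $A_x\cap A_y$ has mass $H(\theta)$.

Let pairs $(g,t)$ arrive as a Poisson process with this intensity per unit time. Define $h(x)$ to be the time of the first arrival in $A_x$. Almost surely, $x$ and $y$ collide exactly when the first arrival in $A_x\cup A_y$ lies in $A_x\cap A_y$. This has probability $H/(2-H)=F$. ∎

The criterion fails for $F=s^\gamma$: here $H''(0)<0$, so $-H'$ initially increases. The next hash corrects that curvature.

**Lemma 10 (The correcting bit).** *For $p>0$, the function*

$$
G_p(\theta)=1-\frac1\pi\arctan\big(p\sin(\theta/2)\big)
$$

*is hashable in every dimension.*

*Proof.* The kernel

$$
K(x,y)=\big(1+p^2\sin^2(\theta/2)\big)^{-1/2}=\Big(1+\frac{p^2}2-\frac{p^2}2x^\top y\Big)^{-1/2}
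$$

has unit diagonal and is a power series in $x^\top y$ with nonnegative coefficients. It is therefore the covariance of a centered Gaussian process. The signs of that process at $x$ and $y$ agree with probability $1-\arccos(K)/\pi=G_p$. ∎

Fix $p=3\sqrt\gamma$, and define

$$
\Lambda(\tau)=-\log\Big(1-\frac2\pi\arctan\tau\Big),\qquad
\Gamma(\tau)=\log\Big(1-\frac1\pi\arctan\frac{p\tau}{\sqrt{1+\tau^2}}\Big),\qquad
\psi=\gamma\Lambda+\Gamma .
$$

Then $s^\gamma=G_p\,e^{-\psi}$. We will apply Lemma 9 to $F=e^{-\psi}$, for which $H=1-\tanh(\psi/2)$. From now on, primes denote derivatives in $\tau$. We have

$$
-\frac{dH}{d\theta}=\frac{1+\tau^2}{4}\,\psi'\operatorname{sech}^2(\psi/2). \tag{2}
$$

The negative logarithmic derivative of (2) with respect to $u$ is $E(\tau)/(2\tau)$, where

$$
E(\tau)=\psi'\tanh(\psi/2)-\frac{\psi''}{\psi'}-\frac{2\tau}{1+\tau^2}. \tag{3}
$$

Our task is to show that $E(\sqrt u)/(2\sqrt u)$ is the Laplace transform of a nonnegative function.

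### C.2 Estimates in a sector

We begin with $\Lambda$, which does not depend on $\gamma$.

**Lemma 11.** *For $u>0$,*

$$
\frac{\Lambda'(\sqrt u)}{2\sqrt u}=\int_0^1\frac{\omega(v)}{u+v^2}\,dv,\qquad
\omega(v)=\frac1{2(1-v^2)\big(\pi^2/4+\operatorname{artanh}^2v\big)}. \tag{4}
$$

*Moreover, there is an absolute $\alpha\in(\pi/4,\pi/3)$ such that, on $\Sigma=\{\tau\ne0:|\arg\tau|\le\alpha\}$,*

$$
\operatorname{Re}\Lambda\ge c\log(1+|\tau|),\qquad|\Lambda'|\ge\frac c{1+|\tau|},\qquad|\Lambda^{(j)}|\le\frac C{(1+|\tau|)^j}\quad(j=1,2,3).
$$

*Proof.* We have $\operatorname{Re}\arctan\tau<\pi/2$ on the right half-plane and on the unit disc, so $\Lambda$ is holomorphic there. Its derivative

$$
\Lambda'=\frac1{(1+\tau^2)(\pi/2-\arctan\tau)}
$$

has no zeros. In the right half-plane, $\pi/2-\arctan\tau=\arctan(1/\tau)$. Hence for large $|\tau|$, the difference $\Lambda-\log(\pi\tau/2)$ is a convergent power series in $\tau^{-2}$. These facts give the derivative bounds on $|\arg\tau|\le\pi/3$.

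Let $\Phi(u)$ be the left side of (4), continued to the slit plane. It is $O(1/|u|)$ at infinity, $O(|u|^{-1/2})$ at $0$, and $o(1/|1+u|)$ at $-1$. Its boundary values on $(-\infty,-1)$ are real. For $0<v<1$,

$$
\Phi(-v^2+i0)=\frac1{2iv(1-v^2)(\pi/2-i\operatorname{artanh}v)}.
$$

Formula (1) now gives (4). Integrating and continuing analytically, we obtain

$$
\Lambda(\tau)=\int_0^1\log(1+\tau^2/v^2)\,\omega(v)\,dv .
$$

Thus $\operatorname{Re}\Lambda>0$ whenever $\tau\ne0$ and $|\arg\tau|\le\pi/4$.

The ratio $\operatorname{Re}\Lambda(re^{i\varphi})/\log(1+r)$ extends continuously to $[0,\infty]\times[-\pi/3,\pi/3]$. Its values at $r=0$ and $r=\infty$ are $\frac2\pi\cos\varphi$ and $1$. It is positive for $|\varphi|\le\pi/4$, so by compactness it has a positive lower bound on a slightly wider sector. ∎

Expanding $\psi$ at zero gives $\psi''(0)=(4\gamma-p^2)/\pi^2=-5\gamma/\pi^2$. For $\gamma\ge9$, set

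$$
\sigma:=\psi'(0)=\frac{2\gamma-p}\pi\in\Big[\frac\gamma\pi,\frac{2\gamma}\pi\Big],\qquad
\kappa:=-\frac{\psi''(0)}{\psi'(0)}\ge\frac5{2\pi}. \tag{5}
$$

The positivity of $\kappa$ is the purpose of the correcting bit. We next compare $E$ with two simpler functions.

**Lemma 12 (Two approximations).** *For all sufficiently large $\gamma$, the function $E$ is bounded on $\Sigma$ and holomorphic near it. On $\Sigma$,*

$$
|E(\tau)-\gamma\Lambda'(\tau)|\le C/|\tau|, \tag{6}
$$

$$
|E(\tau)-\sigma\tanh(\sigma\tau/2)-\kappa|\le C\gamma|\tau|. \tag{7}
$$

*Also, $\psi'>0$ on $[0,\infty)$, and $\psi(\tau)\to\infty$ as $\tau\to\infty$.*

*Proof.* **Bounds on $\Gamma$.** Put $r=p\tau/\sqrt{1+\tau^2}$.

If $|\arg\tau|\le\pi/3$, then $|\arg r|\le\pi/3$. In that sector $0\le\operatorname{Re}\arctan r\le\pi/2$. Integrating along a ray and using $|1+r^2|\ge\frac12(1+|r|^2)$ also gives $|\arctan r|\le\pi$. If instead $|\tau|\le1/(4p)$, then $|r|\le1/2$.

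On the union of this sector and this disc, we therefore have $\operatorname{Re}G_p\ge1/2$ and $|G_p|\le2$. Hence $|\Gamma|\le C$ there. Every $\tau\in\Sigma$ is the center of a disc of radius $c(1/p+|\tau|)$ inside the union. Cauchy's estimates give

$$
|\Gamma^{(j)}(\tau)|\le\frac{Cp^j}{(1+p|\tau|)^j}\le\frac{Cp^j}{(1+|\tau|)^j}\qquad(j=1,2,3). \tag{8}
$$

Since $\Gamma(0)=0$, we also have $|\Gamma|\le Cp\log(1+|\tau|)$.

**Bounds on $\psi$.** Combine these estimates with Lemma 11 and $p=3\sqrt\gamma$. For large $\gamma$, throughout $\Sigma$,

$$
c\gamma\log(1+|\tau|)\le\operatorname{Re}\psi\le|\psi|\le C\gamma\log(1+|\tau|), \tag{9}
$$

$$
\frac{c\gamma}{1+|\tau|}\le|\psi'|\le\frac{C\gamma}{1+|\tau|},\qquad
|\psi''|\le\frac{C\gamma}{(1+|\tau|)^2},\qquad
|\psi'''|\le\frac{C\gamma^{3/2}}{(1+|\tau|)^3}. \tag{10}
$$

Together with $\psi'(0)>0$, these prove the last assertion of the lemma. They also give

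$$
|\psi''/\psi'|\le\frac C{1+|\tau|},\qquad|(\psi''/\psi')'|\le C\sqrt\gamma . \tag{11}
$$

By (9), both $\psi(\tau)$ and $\sigma\tau$ lie in a fixed convex sector $\Omega=\{z:|z|\le C_0\operatorname{Re}z\}$. On $\Omega$ we have $|1+e^{-z}|\ge c$, since either $|z|\le1$ or $\operatorname{Re}z\ge1/C_0$. Consequently,

$$
|1-\tanh(z/2)|+\Big|\frac d{dz}\tanh(z/2)\Big|\le Ce^{-\operatorname{Re}z}\qquad(z\in\Omega). \tag{12}
$$

In particular, $E$ is holomorphic near $\Sigma$ and bounded on it.

**Proof of (6).** Write

$$
E-\gamma\Lambda'=\Gamma'+\psi'\big(\tanh(\psi/2)-1\big)-\frac{\psi''}{\psi'}-\frac{2\tau}{1+\tau^2}.
$$

The first, third and fourth terms are $O(1/|\tau|)$ by (8), (11) and $|1+\tau^2|\ge\frac12(1+|\tau|^2)$. By (9), (10) and (12), the second has modulus at most $C\gamma(1+|\tau|)^{-1-c\gamma}$. Bernoulli's inequality bounds this by $C/|\tau|$.

**Proof of (7).** The expression inside the absolute value equals

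$$
(\psi'-\sigma)\tanh\frac\psi2+\sigma\Big(\tanh\frac\psi2-\tanh\frac{\sigma\tau}2\Big)-\Big(\frac{\psi''}{\psi'}+\kappa\Big)-\frac{2\tau}{1+\tau^2}.
$$

By (10), $|\psi'-\sigma|\le C\gamma|\tau|$ and $|\psi-\sigma\tau|\le C\gamma|\tau|^2$. The first term is therefore $O(\gamma|\tau|)$. The third is $O(\sqrt\gamma\,|\tau|)$ by (5) and (11), and the fourth is $O(|\tau|)$.

The second term is always $O(\gamma)$, which suffices when $|\tau|\ge1$. When $|\tau|\le1$, the segment from $\psi$ to $\sigma\tau$ lies in $\Omega$ and has real part at least $c\gamma|\tau|$. By (12), the second term then has modulus at most

$$
C\gamma^2|\tau|^2e^{-c\gamma|\tau|}\le C\gamma|\tau| . \qquad ∎
$$

### C.3 From sector estimates to positivity

Because $\alpha>\pi/4$, the factor $e^{\lambda\tau^2}$ decays along the boundary of $\Sigma$. This permits Laplace inversion along a Hankel-type contour, a standard device that we state in the form needed here.

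Let $\mathcal K_r$ come in from infinity along $\arg\tau=-\alpha$, cross $\Sigma$ along $|\tau|=r$, and leave along $\arg\tau=\alpha$.

**Lemma 13 (Inversion).** *Let $W$ be holomorphic near $\Sigma$, bounded on $\Sigma$, and real on $(0,\infty)$. For $\lambda>0$, define*

$$
\mathcal I[W](\lambda)=\frac1{2\pi i}\int_{\mathcal K_r}e^{\lambda\tau^2}W(\tau)\,d\tau .
$$

*This function is real, continuous and independent of $r$, and*

$$
\int_0^\infty e^{-\lambda u}\,\mathcal I[W](\lambda)\,d\lambda=\frac{W(\sqrt u)}{2\sqrt u}\qquad(u>0).
$$

*If $|W(\tau)|\le B|\tau|^k$ on $\Sigma$ with $k\in\{-1,1\}$, then $|\mathcal I[W](\lambda)|\le CB\lambda^{-(k+1)/2}$.*

*Proof.* On the two rays, $|e^{\lambda\tau^2}|=e^{\lambda|\tau|^2\cos2\alpha}$ with $\cos2\alpha<0$. This gives convergence and continuity. Cauchy's theorem gives independence of $r$, and conjugation symmetry shows that the value is real.

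Take $r<\sqrt u$. By Fubini's theorem, the Laplace transform converges absolutely and equals

$$
\frac1{2\pi i}\int_{\mathcal K_r}\frac{W(\tau)}{u-\tau^2}\,d\tau .
$$

Closing the contour clockwise in $\Sigma$ encloses only the pole at $\sqrt u$, which yields the stated value. For the final bound, take $r=\lambda^{-1/2}$ and rescale $\tau$ by $r$. ∎

*Proof of Theorem 5.* We first invert the comparison functions in Lemma 12. The product formula for $\cosh$ gives

$$
\frac{\sigma\tanh(\sigma\sqrt u/2)}{2\sqrt u}=\sum_{k\ge0}\frac2{u+(2k+1)^2\pi^2/\sigma^2}.
$$

This identity, (4), and uniqueness of Laplace transforms yield

$$
\mathcal I[\Lambda'](\lambda)=\int_0^1e^{-\lambda v^2}\omega(v)\,dv\ge\frac{c_1}{\sqrt{1+\lambda}},\qquad
\mathcal I[1](\lambda)=\frac1{2\sqrt{\pi\lambda}},
$$

$$
\mathcal I[\sigma\tanh(\sigma\tau/2)](\lambda)=2\sum_{k\ge0}e^{-(2k+1)^2\pi^2\lambda/\sigma^2}.
$$

The inequality holds because $\omega$ has a positive lower bound on $[0,\frac12]$.

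Now apply Lemma 13 to the errors in (6) and (7), and use (5). For every $\lambda>0$ we obtain both

$$
\mathcal I[E](\lambda)\ge\frac{c_1\gamma}{\sqrt{1+\lambda}}-C_1, \tag{13}
$$

$$
\mathcal I[E](\lambda)\ge2e^{-\pi^4\lambda/\gamma^2}+\frac{c_2}{\sqrt\lambda}-\frac{C_2\gamma}\lambda . \tag{14}
$$

Set $\eta=c_1^2/(2C_1^2)$ and $K=\max\{\eta,(C_2/c_2)^2\}$. Both are absolute constants. We consider three ranges.

1. If $\lambda\le\eta\gamma^2$, the right side of (13) is nonnegative once $\eta\gamma^2\ge1$.
2. If $\lambda\ge K\gamma^2$, the second term in (14) is at least as large as the subtracted term.
3. If $\eta\gamma^2\le\lambda\le K\gamma^2$, the right side of (14) is at least $2e^{-\pi^4K}-C_2/(\eta\gamma)$, which is positive for large $\gamma$.

Hence there is an absolute $\gamma_0$ such that $\mathcal I[E]\ge0$ on $(0,\infty)$ for every real $\gamma\ge\gamma_0$.

By Lemma 13, $E(\sqrt u)/(2\sqrt u)$ is completely monotone. It is the negative logarithmic derivative of the positive function (2), so (2) is completely monotone in $u$. By Lemma 12, $F=e^{-\psi}$ decreases from $1$ to $0$. Lemma 9 therefore gives a hash for $F$ in every dimension.

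Concatenate this hash with an independent copy of the bit from Lemma 10. The collision probability is

$$
G_p\,e^{-\psi}=(1-\theta/\pi)^\gamma . \qquad ∎
$$
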